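# Nash equilibrium seeking over directed networks: a short convergence proof via Ptolemy's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the pseudo-gradient algorithm of Bianchi and Grammatico for strongly monotone games played over directed, non-balanced graphs. Its linear convergence was established by bounding the squared error, term by term, with a quadratic form in two variables. We give a shorter, geometric proof. When the agents' estimates agree, the gradient step contracts for the textbook reason. When they do not, Ptolemy's inequality shows that the loss is at most proportional to the step size times the disagreement, and the averaging step compensates for it. The resulting rate and step-size range are in closed form, and they are never worse than the original ones. The same estimate covers the online computation of the Perron-Frobenius eigenvector, with fixed or vanishing steps.

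## I. Introduction

Many networked systems consist of self-interested agents whose costs depend on each other's decisions. A natural operating point for such a system is a Nash equilibrium (NE). If there is no coordinator, an agent may be affected by competitors that it cannot observe. In this *partial-decision information* setting, each agent maintains a guess of the whole strategy profile, averages it with the guesses of its neighbors, and takes a gradient step in its own variable.

The obstacle to the analysis is that the gradients are evaluated at different points, so the monotonicity of the game is directly available only when all the guesses agree. On undirected graphs, one remedy is to add a Laplacian term to the game mapping and prove a restricted monotonicity property for the sum [1], [2]. Another is to show that the iteration itself contracts, as done in [3] for doubly stochastic weights.

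Bianchi and Grammatico [4] extended the second approach to row stochastic weights. Following a technique from distributed optimization [5], they divide each gradient by an entry of the Perron-Frobenius (PF) eigenvector. Their main result [4, Th. 1] is linear convergence in a weighted norm. Later works address time-varying digraphs [6] and more flexible assignments of the estimates [7].

The proof in [4], which is the closest to ours, expands the squared error into six terms, bounds them separately, and collects the bounds in a $2\times2$ matrix. The step size is admissible if the largest eigenvalue of this matrix is below one. The conditions in [3, Th. 1] and [7, Th. 1] have the same form. Extracting an explicit step size takes a further argument, which in [3, Lemma 2] ends in a cubic inequality. Vanishing steps are handled in [4] through a Taylor expansion of the eigenvalue.

*Contribution:* We keep from [4] the algorithms, the weighted norm and the splitting of the error along the consensus subspace, and we replace the central estimate.

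- We extend the contractivity of the gradient step from the consensus subspace to the whole space, up to a single error term, by one application of Ptolemy's inequality. No cross terms have to be estimated. Ptolemy's inequality is classical [8], but we are not aware of an earlier use of it for this purpose (§III-A).
- We deduce a scalar rate from the Cauchy–Schwarz inequality. It implies [4, Th. 1] with the original constants, and it displays the admissible step sizes. The $2\times2$ matrix appears only in the comparison of the two statements (§III-A).
- We obtain the other two convergence results, [4, Th. 2–3], as short consequences (§III-B).

No lemma of [4] is assumed. Besides elementary linear algebra, we use only the PF theorem and standard facts on projections and variational inequalities.

*Basic notation:* We write $\mathbf 1_N$ for the all-ones vector, $\operatorname{col}(\cdot)$ for stacking, $\otimes$ for the Kronecker product, and $\lambda_{\max}$ for the largest eigenvalue of a symmetric matrix. For $P\succ0$, $\mathcal H_P$ is the space with inner product $\langle x,y\rangle_P=x^\top Py$ and norm $\|\cdot\|_P$. Without a subscript, both are Euclidean.

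*Operator-theoretic notation:* A mapping $F$ is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. The Euclidean projection onto a nonempty closed convex set $S$ is $\operatorname{proj}_S$. It is nonexpansive, i.e., $1$-Lipschitz.

## II. Mathematical setup

The assumptions in this section are those of [4].

### A. The game

There are $N\ge2$ agents, indexed by $\mathcal I=\{1,\dots,N\}$. Agent $i$ picks $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and pays $J_i(x_i,x_{-i})$, where $x_{-i}$ collects the strategies of the others. Let $x=\operatorname{col}((x_i)_{i\in\mathcal I})\in\mathbb R^n$. A profile $x^*$ is a NE if each $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Omega_i$.

**Standing Assumption 1.** The sets $\Omega_i$ are nonempty, closed and convex. Each cost $J_i$ is continuous, and it is convex and continuously differentiable in $x_i$. □

Let $F_i:=\nabla_{x_i}J_i$, and let $F:=\operatorname{col}((F_i)_{i\in\mathcal I})$ be the pseudo-gradient.

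**Standing Assumption 2.** There are $\mu,\ell_0>0$ such that $F$ is $\mu$-strongly monotone and $\ell_0$-Lipschitz on $\mathbb R^n$. □

By [9, Prop. 1.4.2, Prop. 1.5.8, Th. 2.3.3], the game then has exactly one NE $x^*$, and

$$
x_i^*=\operatorname{proj}_{\Omega_i}\big(x_i^*-\beta F_i(x^*)\big)\qquad\text{for all } i\in\mathcal I,\ \beta>0. \tag{1}
$$

### B. Network communication

The network is described by a nonnegative matrix $W=[w_{i,j}]\in\mathbb R^{N\times N}$. Agent $i$ hears from the agents in $\mathcal N_i:=\{j\mid w_{i,j}>0\}$.

**Standing Assumption 3.** The digraph defined by $W$ is strongly connected, $W\mathbf 1_N=\mathbf 1_N$, and $i\in\mathcal N_i$ for every $i$. □

The PF theorem provides a vector $q$ with positive entries such that $q^\top W=q^\top$ and $q^\top\mathbf 1_N=1$. Let $Q:=\operatorname{diag}(q)$ and $q_{\min}:=\min_iq_i$. Let $\bar\sigma$ be the second largest singular value of $Q^{1/2}WQ^{-1/2}$, that is, of $W$ as an operator on $\mathcal H_Q$.

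**Lemma 1.** We have $\bar\sigma<1$, and $\|Wy\|_Q\le\bar\sigma\|y\|_Q$ whenever $q^\top y=0$. □

This is [4, Lemma 1], derived there from an averagedness theorem. In the Appendix we use instead the Jensen argument that is standard for Markov chains; a quantitative form of it is used in [6].

### C. Partial-decision information scenario

Agent $i$ stores $\boldsymbol x_i=\operatorname{col}((\boldsymbol x_{i,j})_{j\in\mathcal I})\in\mathbb R^n$. The block $\boldsymbol x_{i,i}$ is its own strategy, and the other blocks are estimates. We measure $\boldsymbol x=\operatorname{col}((\boldsymbol x_i)_{i\in\mathcal I})$ in $\mathcal H_{\boldsymbol Q}$, where $\boldsymbol Q:=Q\otimes I_n$, so that $\|\boldsymbol x\|_{\boldsymbol Q}^2=\sum_iq_i\|\boldsymbol x_i\|^2$. The consensus subspace and its orthogonal complement are

$$
\boldsymbol E=\{\mathbf 1_N\otimes u\mid u\in\mathbb R^n\},\qquad 
\boldsymbol E^\perp=\Big\{\boldsymbol d\ \Big|\ \sum_iq_i\boldsymbol d_i=0\Big\}.
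$$

The matrix $\boldsymbol W:=W\otimes I_n$ fixes each point of $\boldsymbol E$. By $q^\top W=q^\top$, and by Lemma 1 applied to each of the $n$ coordinates,

$$
\boldsymbol W\boldsymbol d\in\boldsymbol E^\perp,\qquad \|\boldsymbol W\boldsymbol d\|_{\boldsymbol Q}\le\bar\sigma\|\boldsymbol d\|_{\boldsymbol Q}\qquad\text{for all }\boldsymbol d\in\boldsymbol E^\perp. \tag{2}
$$

## III. Convergence of fully-distributed Nash equilibrium seeking

We work with the error $\boldsymbol e=\boldsymbol x-\boldsymbol x^*$, where $\boldsymbol x^*:=\mathbf 1_N\otimes x^*$. Let $\mathcal R_i\in\mathbb R^{n_i\times n}$ extract the $i$-th block of a vector in $\mathbb R^n$, and define

$$
\mathcal A(\boldsymbol e):=\operatorname{col}\Big(\big(q_i^{-1}\mathcal R_i^\top(F_i(x^*+\boldsymbol e_i)-F_i(x^*))\big)_{i\in\mathcal I}\Big).
$$

Note that $\mathcal A(0)=0$. Let $\bar\ell$ be any Lipschitz constant of $\mathcal A$ in $\mathcal H_{\boldsymbol Q}$. One choice is $\ell_0/q_{\min}$, because the $i$-th block depends only on $\boldsymbol e_i$ and is $(\ell_0/q_i)$-Lipschitz.

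### A. Case 1: The eigenvector $q$ is known

> **Algorithm 1** ([4, Alg. 1]). Fix $\alpha>0$ and any $\boldsymbol x^0$ with $\boldsymbol x_{i,i}^0\in\Omega_i$ for all $i$. At time $k$, agent $i$ computes
>
> $$\hat{\boldsymbol x}_i^k=\sum_{j\in\mathcal N_i}w_{i,j}\boldsymbol x_j^k,$$
>
> $$\boldsymbol x_{i,i}^{k+1}=\operatorname{proj}_{\Omega_i}\Big(\hat{\boldsymbol x}_{i,i}^k-\frac{\alpha}{q_i}F_i(\hat{\boldsymbol x}_i^k)\Big),\qquad \boldsymbol x_{i,j}^{k+1}=\hat{\boldsymbol x}_{i,j}^k\quad(j\ne i).$$

The gradient step acts on the error as $\mathcal T(\boldsymbol e):=\boldsymbol e-\alpha\mathcal A(\boldsymbol e)$. For $\boldsymbol u=\mathbf 1_N\otimes u\in\boldsymbol E$, the weights $q_i$ cancel:

$$
\langle\mathcal A(\boldsymbol u),\boldsymbol u\rangle_{\boldsymbol Q}=\langle F(x^*+u)-F(x^*),u\rangle\ge\mu\|u\|^2=\mu\|\boldsymbol u\|_{\boldsymbol Q}^2 .
$$

Expanding $\|\boldsymbol u-\alpha\mathcal A(\boldsymbol u)\|_{\boldsymbol Q}^2$ therefore gives the usual bound for a forward step,

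$$
\|\mathcal T(\boldsymbol u)\|_{\boldsymbol Q}\le\gamma_\alpha\|\boldsymbol u\|_{\boldsymbol Q}\quad\text{for all }\boldsymbol u\in\boldsymbol E,\qquad \gamma_\alpha:=\sqrt{1-2\alpha\mu+\alpha^2\bar\ell^2}. \tag{3}
$$

To leave $\boldsymbol E$, we use Ptolemy's inequality [8]: in any real inner product space,

$$
\|a\|\,\|b-c\|\le\|b\|\,\|a-c\|+\|c\|\,\|a-b\|. \tag{4}
$$

**Lemma 2.** For all $\alpha>0$, $\boldsymbol u\in\boldsymbol E$ and $\boldsymbol v\in\mathbb R^{Nn}$,

$$
\|\mathcal T(\boldsymbol u+\boldsymbol v)\|_{\boldsymbol Q}\le\gamma_\alpha\|\boldsymbol u+\boldsymbol v\|_{\boldsymbol Q}+2\alpha\bar\ell\,\|\boldsymbol v\|_{\boldsymbol Q}.\qquad\square
$$

*Proof.* By continuity, we may assume $\boldsymbol u\ne0$. Apply (4) in $\mathcal H_{\boldsymbol Q}$ with $a=\boldsymbol u$, $b=\mathcal T(\boldsymbol u)$ and $c=-\boldsymbol v$. Here $\|b\|_{\boldsymbol Q}\le\gamma_\alpha\|\boldsymbol u\|_{\boldsymbol Q}$ and $\|a-b\|_{\boldsymbol Q}\le\alpha\bar\ell\|\boldsymbol u\|_{\boldsymbol Q}$. Dividing by $\|\boldsymbol u\|_{\boldsymbol Q}$, we get

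$$
\|\mathcal T(\boldsymbol u)+\boldsymbol v\|_{\boldsymbol Q}\le\gamma_\alpha\|\boldsymbol u+\boldsymbol v\|_{\boldsymbol Q}+\alpha\bar\ell\|\boldsymbol v\|_{\boldsymbol Q}.
$$

Finally, $\mathcal T(\boldsymbol u)+\boldsymbol v$ and $\mathcal T(\boldsymbol u+\boldsymbol v)$ differ by $\alpha(\mathcal A(\boldsymbol u+\boldsymbol v)-\mathcal A(\boldsymbol u))$, whose norm is at most $\alpha\bar\ell\|\boldsymbol v\|_{\boldsymbol Q}$. ∎

The point of Lemma 2 is that $\gamma_\alpha$ multiplies the norm of the whole vector, while the disagreement $\boldsymbol v$ is charged only at order $\alpha$. The triangle inequality alone would give $\gamma_\alpha\|\boldsymbol u\|_{\boldsymbol Q}+(1+\alpha\bar\ell)\|\boldsymbol v\|_{\boldsymbol Q}$, which is lossy even at $\alpha=0$.

Our rate is defined by

$$
\theta_\alpha:=1-2\alpha\mu+\alpha^2L^2,\qquad L^2:=\bar\ell^2\,\frac{1+3\bar\sigma^2}{1-\bar\sigma^2}.
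$$

The rate of [4] is defined by

$$
\rho_\alpha:=\lambda_{\max}(M_\alpha),\qquad M_\alpha:=\begin{bmatrix}\gamma_\alpha^2&2\alpha\bar\ell\bar\sigma\\ 2\alpha\bar\ell\bar\sigma&(1+\alpha\bar\ell)^2\bar\sigma^2\end{bmatrix}.
$$

**Theorem 1.** Let $\alpha>0$.

(i) From any initial condition, the iterates of Algorithm 1 satisfy, for all $k\ge0$,

$$
\|\boldsymbol x^k-\boldsymbol x^*\|_{\boldsymbol Q}\le\big(\sqrt{\theta_\alpha}\big)^k\|\boldsymbol x^0-\boldsymbol x^*\|_{\boldsymbol Q}.
$$

In particular, they converge linearly to $\boldsymbol x^*$ if $\alpha<2\mu/L^2$.

(ii) If $\rho_\alpha<1$, then $\theta_\alpha\le\rho_\alpha$. Hence $\boldsymbol x^k\to\boldsymbol x^*$, and the bound in (i) holds with $\rho_\alpha$ in place of $\theta_\alpha$. □

*Proof.* (i) We have $\hat{\boldsymbol x}^k-\boldsymbol x^*=\boldsymbol W\boldsymbol e^k$. Subtract (1), with $\beta=\alpha/q_i$, from the update of $\boldsymbol x_{i,i}$. Since $\operatorname{proj}_{\Omega_i}$ is nonexpansive, each block $\boldsymbol e_{i,j}^{k+1}$ is no longer than the corresponding block of $\mathcal T(\boldsymbol W\boldsymbol e^k)$; for $j\neq i$ the two coincide. Thus

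$$
\|\boldsymbol e^{k+1}\|_{\boldsymbol Q}\le\|\mathcal T(\boldsymbol W\boldsymbol e^k)\|_{\boldsymbol Q}. \tag{5}
$$

Write any $\boldsymbol e$ as $\boldsymbol u+\boldsymbol d$, with $\boldsymbol u\in\boldsymbol E$ and $\boldsymbol d\in\boldsymbol E^\perp$. Then $\boldsymbol W\boldsymbol e=\boldsymbol u+\boldsymbol W\boldsymbol d$, so (2) and Pythagoras' theorem give

$$
\|\boldsymbol W\boldsymbol e\|_{\boldsymbol Q}^2+(1-\bar\sigma^2)\|\boldsymbol d\|_{\boldsymbol Q}^2\le\|\boldsymbol e\|_{\boldsymbol Q}^2. \tag{6}
$$

Apply Lemma 2 with $\boldsymbol v=\boldsymbol W\boldsymbol d$, and then the Cauchy–Schwarz inequality in $\mathbb R^2$ together with (6):

$$
\begin{aligned}
\|\mathcal T(\boldsymbol W\boldsymbol e)\|_{\boldsymbol Q}&\le\gamma_\alpha\|\boldsymbol W\boldsymbol e\|_{\boldsymbol Q}+2\alpha\bar\ell\bar\sigma\|\boldsymbol d\|_{\boldsymbol Q}\\
&\le\Big(\gamma_\alpha^2+\frac{(2\alpha\bar\ell\bar\sigma)^2}{1-\bar\sigma^2}\Big)^{1/2}\|\boldsymbol e\|_{\boldsymbol Q}=\sqrt{\theta_\alpha}\,\|\boldsymbol e\|_{\boldsymbol Q}.
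\end{aligned} \tag{7}
$$

Iterating (5) and (7) proves (i).

(ii) The characteristic equation of $M_\alpha$ gives

$$
(\rho_\alpha-\gamma_\alpha^2)\big(\rho_\alpha-(1+\alpha\bar\ell)^2\bar\sigma^2\big)=(2\alpha\bar\ell\bar\sigma)^2 .
$$

The first factor is nonnegative, because $\gamma_\alpha^2$ is a diagonal entry of $M_\alpha$. The second is less than $1-\bar\sigma^2$. Hence $\rho_\alpha\ge\gamma_\alpha^2+(2\alpha\bar\ell\bar\sigma)^2/(1-\bar\sigma^2)=\theta_\alpha$. ∎

**Remark 1.** Theorem 1(ii) contains [4, Th. 1] for every admissible choice of the constants $\bar\ell,\bar\mu$ used there. Written out, those constants are required to satisfy

$$
\sum_iq_i^{-1}\|F_i(\boldsymbol x_i)-F_i(\boldsymbol y_i)\|^2\le\bar\ell^2\|\boldsymbol x-\boldsymbol y\|_{\boldsymbol Q}^2,
$$

$$
\langle F(x)-F(y),x-y\rangle\ge\bar\mu\sum_iq_i\|x_i-y_i\|^2 .
$$

The first condition says exactly that $\mathcal A$ is $\bar\ell$-Lipschitz. The second implies that $F$ is $(\bar\mu q_{\min})$-strongly monotone. We may therefore take $\mu=\bar\mu q_{\min}$, and then $M_\alpha$ is precisely the matrix of [4]. □

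**Remark 2.** The proof of (ii) gives $\theta_\alpha<\rho_\alpha$ when $\bar\sigma>0$. The bound in (i) is best at $\alpha=\mu/L^2$, where $\theta_\alpha=1-\mu^2/L^2$. For doubly stochastic weights, [3] tracks the dependence on $N$ more finely than [4], and we do not claim to improve on the constants of [3]. □

### B. Case 2: The eigenvector $q$ is computed online

> **Algorithm 2** ([4, Alg. 2]). Agent $i$ also stores $\hat q_i^k\in\mathbb R^N$. It starts from the $i$-th unit vector and sets $\hat q_i^{k+1}=\sum_{j\in\mathcal N_i}w_{i,j}\hat q_j^k$. The other updates are those of Algorithm 1, with $\alpha/q_i$ replaced at time $k$ by $\alpha_k/\hat q_{i,i}^k$, where $\alpha_k>0$.

This iteration is a vanishing perturbation of the previous one, so (7) applies to it with little extra work.

**Theorem 2.** Let $\alpha_k=\alpha\in(0,2\mu/L^2)$ for all $k$. For every $\epsilon>0$ there is $K>0$ such that, from any initial condition, the iterates of Algorithm 2 satisfy, for all $k\ge0$,

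$$
\|\boldsymbol x^k-\boldsymbol x^*\|_{\boldsymbol Q}\le K\big(\sqrt{\theta_\alpha}+\epsilon\big)^k\|\boldsymbol x^0-\boldsymbol x^*\|_{\boldsymbol Q}.\qquad\square
$$

**Theorem 3.** If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then Algorithm 2 converges to $\boldsymbol x^*$ from any initial condition. □

By Theorem 1(ii) and Remark 1, Theorem 2 implies [4, Th. 2]. Theorem 3 is [4, Th. 3] without the hypothesis that the steps are nonincreasing.

## IV. Example: A Cournot duopoly

We compare the two step-size conditions on an instance that can be worked out by hand. Two firms choose quantities $x_i\in[0,1]$ and have costs $J_i(x)=-(1-x_1-x_2)x_i$. They communicate with the non-balanced weights

$$
W=\begin{bmatrix}5/6&1/6\\1/3&2/3\end{bmatrix},\qquad q=\begin{bmatrix}2/3\\1/3\end{bmatrix}.
$$

The matrix $Q^{1/2}WQ^{-1/2}$ is symmetric with eigenvalues $1$ and $1/2$, so $\bar\sigma=1/2$. Since $F_i(x)=2x_i+x_{-i}-1$, we can take $\mu=1$ and $\bar\ell=3\sqrt5$, which gives $L^2=105$.

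Theorem 1(i) guarantees convergence for $\alpha<2/105\approx0.019$. With the same constants, the condition $\rho_\alpha<1$ amounts to $\alpha<2/45$ together with

$$
(2-45\alpha)\big(1-\tfrac14(1+3\sqrt5\,\alpha)^2\big)>45\alpha,
$$

which holds up to $\alpha\approx0.018$. The numerical gain is small here, but the first range is obtained without solving a cubic inequality.

## V. Conclusion

Linear convergence of pseudo-gradient play over row stochastic networks follows from two elementary facts: the gradient step contracts on the consensus subspace, and averaging contracts on its complement. Ptolemy's inequality combines them directly. The resulting rate has the form familiar from the centralized method, with the Lipschitz constant $\bar\ell$ multiplied by $\sqrt{(1+3\bar\sigma^2)/(1-\bar\sigma^2)}$.

We have not addressed switching networks or coupling constraints. It would be interesting to know whether Lemma 2 also shortens the analysis in those settings.

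## Appendix

### 1) Proof of Lemma 1

By Jensen's inequality and $q^\top W=q^\top$,

$$
\|Wy\|_Q^2=\sum_iq_i\Big(\sum_jw_{i,j}y_j\Big)^2\le\sum_{i,j}q_iw_{i,j}y_j^2=\|y\|_Q^2 .
$$

Equality holds exactly when $y$ is constant on every $\mathcal N_i$. Since $i\in\mathcal N_i$ and the graph is strongly connected, this means that $y$ is a multiple of $\mathbf 1_N$. So $\mathbf 1_N$ is a top singular vector of $W$ on $\mathcal H_Q$. The next singular value, $\bar\sigma$, is then the maximum of $\|Wy\|_Q/\|y\|_Q$ over the nonzero $y$ with $\langle\mathbf 1_N,y\rangle_Q=q^\top y=0$. This maximum is attained at a vector that is not a multiple of $\mathbf 1_N$, so it is less than $1$. ∎

### 2) Proof of Ptolemy's inequality (4)

We recall the classical proof by inversion. The claim is immediate if $a$, $b$ or $c$ is zero. Otherwise, write $y':=y/\|y\|^2$. Squaring both sides shows that $\|y'-z'\|=\|y-z\|/(\|y\|\|z\|)$. Hence (4) is the triangle inequality $\|b'-c'\|\le\|a'-c'\|+\|a'-b'\|$, multiplied by $\|a\|\|b\|\|c\|$. ∎

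### 3) Proof of Theorem 2

We first allow arbitrary steps $\alpha_k>0$. We have $\hat q_{i,i}^k=[W^k]_{i,i}\ge(w_{i,i})^k>0$. Lemma 1 and the invariance of $\{y\mid q^\top y=0\}$ give $W^k\to\mathbf 1_Nq^\top$. Therefore

$$
\eta_k:=\max_i\big|q_i/\hat q_{i,i}^k-1\big|\to0 .
$$

Since (1) holds for every $\beta>0$, the bound (5) remains valid with $\alpha=\alpha_k$, provided that the $i$-th block of $\mathcal A$ is multiplied by $q_i/\hat q_{i,i}^k$. This changes its right-hand side by at most $\alpha_k\eta_k\|\mathcal A(\boldsymbol W\boldsymbol e^k)\|_{\boldsymbol Q}$, which by (6) is at most $\alpha_k\eta_k\bar\ell\|\boldsymbol e^k\|_{\boldsymbol Q}$. By (7),

$$
\|\boldsymbol e^{k+1}\|_{\boldsymbol Q}\le\delta_k\|\boldsymbol e^k\|_{\boldsymbol Q},\qquad\delta_k:=\sqrt{\theta_{\alpha_k}}+\alpha_k\eta_k\bar\ell. \tag{8}
$$

If $\alpha_k=\alpha$, then $\delta_k\to\sqrt{\theta_\alpha}$. So only finitely many factors of $K:=\prod_{k\ge0}\max\{1,\delta_k/(\sqrt{\theta_\alpha}+\epsilon)\}$ differ from $1$, and iterating (8) gives the claim. ∎

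### 4) Proof of Theorem 3

Using $\sqrt t\le(1+t)/2$ in (8), we obtain, for all large $k$,

$$
\delta_k\le1-\alpha_k\big(\mu-\tfrac12\alpha_kL^2-\eta_k\bar\ell\big)\le\exp(-\mu\alpha_k/2).
$$

Since $\sum_k\alpha_k=\infty$, it follows that $\boldsymbol e^k\to0$. ∎

## References

[1] T. Tatarenko, W. Shi, and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," *IEEE Transactions on Automatic Control*, vol. 66, no. 11, 2021.

[2] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," *IEEE Transactions on Automatic Control*, vol. 65, no. 4, pp. 1584–1597, 2020.

[3] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," *IEEE Control Systems Letters*, vol. 5, no. 2, pp. 499–504, 2021.

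[4] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981, 2020.

[5] C. Xi, V. S. Mai, R. Xin, E. H. Abed, and U. A. Khan, "Linear convergence in optimization over directed graphs with row-stochastic matrices," *IEEE Transactions on Automatic Control*, vol. 63, no. 10, pp. 3558–3565, 2018.

[6] D. T. A. Nguyen, D. T. Nguyen, and A. Nedić, "Distributed Nash equilibrium seeking over time-varying directed communication networks," arXiv:2201.02323, 2022.

[7] M. Bianchi and S. Grammatico, "The END: Estimation Network Design for games under partial-decision information," arXiv:2208.11377, 2022.

[8] M. S. Klamkin and A. Meir, "Ptolemy's inequality, chordal metric, multiplicative metric," *Pacific Journal of Mathematics*, vol. 101, no. 2, 1982.

[9] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2007.
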